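# A Sharp Depth Threshold for Community Detection with Single-Operator Linear Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear graph neural networks (GNNs) for community detection can be viewed as trainable power iterations, which suggests that depth of the order of the diameter, $\log n$, should suffice. We study this question under the squared cosine loss, on the balanced binary stochastic block model with constant average degree. We show that a linear GNN that propagates with one fixed combination of the degree and adjacency matrices needs depth of order at least $\log^{3/2}n/\sqrt{\log\log n}$. The bound holds at every signal-to-noise ratio and hidden width, with instance normalization, when the inputs are the degrees and up to $n^\alpha$ Gaussian features, $\alpha<1$. For Bethe Hessians on assortative models with Gaussian inputs, we determine the threshold depth including its constant. Above the Kesten–Stigum threshold, a two-channel linear GNN running the non-backtracking recursion succeeds at depth $O(\log n)$. It is therefore asymptotically faster than every polynomial iteration on the Bethe Hessian from these inputs, including the Lanczos method.

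## 1 Introduction

Spectral algorithms detect communities in sparse graphs using either the non-backtracking matrix or its symmetric counterpart, the Bethe Hessian. Chen, Li and Bruna (2019) built both into GNNs. They observe that the Bethe Hessian lies in the span of the identity, degree and adjacency matrices $I,D,A$, so a network can learn a power iteration on it. They suggest taking the depth proportional to the diameter. In their experiments, however, a linear network with the non-backtracking operator clearly outperforms the same number of Bethe Hessian iterations.

In this work, we ask how much of such a gap can be closed by training. We give the network one operator $H=tD-A$ and let it learn everything else: shifts, momentum, channel mixing and normalization. We find that logarithmic depth is never enough.

The obstruction comes from high-degree vertices. For the Bethe Hessian, they produce eigenvalues at the end of the spectrum opposite to the informative one, where they appear harmless. They form only about $\log n/\log\log n$ narrow clusters, so one might hope to remove each cluster with one layer. We show that the clusters are thick enough to constrain a polynomial filter as if they filled an interval.

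**Summary of Main Contributions:**

- Under the cosine loss, we prove a depth lower bound of order $\log^{3/2}n/\sqrt{\log\log n}$ for every fixed operator $tD-A$, with degree and Gaussian inputs. The weights may depend on the test graph and its labels.
- For Bethe Hessians, assortative models and $n^\alpha$ Gaussian inputs, we find the sharp threshold, which scales as $(1-\alpha)^{3/2}$. With one input, it is attained by a width-one network with deterministic weights.
- In the same setting, we identify the Bethe Hessians for which the constant is finite. Comparing with the non-backtracking recursion gives an unbounded depth separation within linear GNNs on $\{I,D,A\}$.

## 2 Problem setup

Fix $d>1$ and $|\lambda|<1$. Let $n$ be even and let $\sigma\in\{\pm1\}^n$ sum to zero. The graph $G$ contains each edge $uv$ independently with probability $d(1+\lambda\sigma_u\sigma_v)/n$. The Kesten–Stigum threshold is $d\lambda^2=1$. We abbreviate "with probability $1-o(1)$" to whp, and write

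$$\Delta=\frac{\log n}{\log\log n},\qquad L_n=\sqrt\Delta\,\log n,\qquad \deg=D\mathbf 1 .$$

As in Section 5 of Chen, Li and Bruna (2019), an output $e\in\mathbb R^n$ is scored by

$$\cos^2(e,\sigma)=\frac{\langle e,\sigma\rangle^2}{n\|e\|^2},$$

and the population loss is $1-\mathbb E\cos^2(e,\sigma)$. The zero vector has score zero.

Fix $t\in\mathbb R$ and set $H=tD-A$. A *single-operator linear GNN* has layers $x\mapsto x\Theta+Hx\Theta'$ of arbitrary width. On inputs $u_1,\dots,u_m$, every channel at depth $K$ lies in the Krylov space spanned by the vectors $H^ku_j$, $k\le K$. We denote the largest score in this space by $S_K(u_1,\dots,u_m)$. It bounds the score of every such network, however its weights are chosen. Biases and instance normalization are covered by including $\mathbf 1$ among the inputs.

Throughout, $w_1,w_2,\dots$ are independent standard Gaussian vectors, independent of $G$. We put $b=\lceil n^\alpha\rceil$ for a fixed $\alpha\in[0,1)$.

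## 3 Related works

Krzakala et al. (2013) introduced the non-backtracking method, and Bordenave et al. (2018) proved that it reaches the Kesten–Stigum threshold. Saade et al. (2014) proposed the Bethe Hessian $BH(r)=(r^2-1)I-rA+D$ as a symmetric alternative. For $r=\sqrt d$, its negative outliers were counted by Stephan and Zhu (2025) when $d\ge2$, and by Dong and McKenzie (2026a) when $d>1$. Dong and McKenzie (2026b) locate the outliers through tree recursions and prove weak recovery down to the threshold. This is the closest work to ours. It establishes that an informative eigenvector exists, whereas we determine how many iterations are needed to reach it. The range $1/\lambda<r<d\lambda$ that appears below was predicted by Dall'Amico et al. (2021).

Kanade et al. (2016) rule out local algorithms of radius $o(\log n)$. Locality arguments apply to nonlinear networks as well, but cannot give bounds beyond the diameter. Baranwal (2026) studies depth in the different setting of informative node features.

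Our upper bound uses classical Chebyshev acceleration (Kuczyński and Woźniakowski, 1992). Lower bounds for eigenvector computation are known for spiked Wigner matrices (Simchowitz et al., 2018) and for spectra designed to be hard (Bakshi and Narayanan, 2023). Like the latter work, we use repeated eigenvalues to control adaptive coefficients. Here the spectrum is imposed by the block model, and the main task is to show that it is hard. To count outliers, we adapt the polynomial method of Chen, Garza-Vargas, Tropp and van Handel (2024) to unbounded degrees.

## 4 Depth of linear GNNs

### 4.1 A lower bound for every single operator

**Theorem 4.1.** *For all fixed $d,\lambda,t,\alpha$ as in Section 2, there is $c>0$ such that for $K\le cL_n$,*
$$\mathbb E\,S_K(\mathbf 1,\deg,w_1,\dots,w_b)\to0 .$$

The proof is in Appendix A. Every sufficiently small tree occurs many times as a component of $G$, so a filter with bounded output must be small at all eigenvalues of such trees. We construct trees whose eigenvalues finely fill a short band for each hub degree. A potential-theoretic estimate then limits how large the filter can be on the informative part of the spectrum.

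### 4.2 Comparison with the non-backtracking recursion

A layer that uses $D$ and $A$ separately can implement

$$(x,x')\mapsto\big(Ax-(D-I)x'-\theta x,\ \ x-\theta x'\big).\tag{1}$$

The following benchmark is a consequence of known spectral results. We derive it in Appendix C.

**Proposition 4.2.** *Suppose $\lambda>0$ and $d\lambda^2>1$. There is a two-channel linear GNN on $\{I,D,A\}$, with deterministic weights, input $w_1$ and depth $O(\log n)$, whose score tends to $1-1/(d\lambda^2)$ in probability.*

## 5 Depth threshold of the Bethe Hessian

Let $0<t<1$, $\lambda>0$ and $E_0=t-1/t$, so that $H-E_0I=t\,BH(1/t)$. Consider a Galton–Watson tree with root $o$ and Poisson$(d)$ offspring. For $E\le E_0$, let $(g_v)$ be the smallest solution in $[0,t]$ of

$$g_v=\frac1{t-E+X_v},\qquad X_v=\sum_{c\text{ child of }v}(t-g_c).\tag{2}$$

Writing $|u|$ for the depth of $u$ and $[o,u]$ for its path from the root, define

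$$\beta_k(E)=\mathbb E\sum_{|u|=k}\prod_{v\in[o,u]}g_v,\qquad \rho(E)=\lim_{k\to\infty}\beta_k(E)^{1/k}.$$

Lemma B.1 shows that $\rho$ increases continuously and strictly from $0$ to $\rho(E_0)=\min(dt,1/t)$. Hence the equation

$$\lambda\,\rho(E_0-\gamma)=1$$

has a solution $\gamma>0$ exactly when $1/(d\lambda)<t<\lambda$. For other $t$ we put $\gamma=0$.

**Theorem 5.1.** *Let $0<t<1$ and $\lambda>0$, and write $S_K=S_K(w_1,\dots,w_b)$. If $1/(d\lambda)<t<\lambda$, fix $\delta>0$ and set*

$$K^*=\frac{(1-\alpha)^{3/2}}{4}\sqrt{\frac t\gamma}\;\frac{\log^{3/2}n}{\sqrt{\log\log n}} .$$

1. *If $K\le(1-\delta)K^*$, then $\mathbb ES_K\to0$.*
2. *If $K\ge(1+\delta)K^*$, then $\liminf\mathbb ES_K>0$. For $\alpha=0$, the expected score stays bounded away from zero already for a width-one network $\prod_k(H-\theta_kI)w_1$ with at most $K$ layers and deterministic real $\theta_k$.*

*For all other $t\in(0,1)$, we have $\mathbb ES_K\to0$ whenever $K=O(L_n)$.*

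The value $t=1/\sqrt d$ lies in the stated range whenever $d\lambda^2>1$. This gives the separation.

**Corollary 5.2.** *Suppose $\lambda>0$ and $d\lambda^2>1$, and take one Gaussian input. The optimal order of depth at which a linear GNN with one fixed operator keeps its population loss bounded away from $1$ is $L_n$. With two channels and the family $\{I,D,A\}$, depth $O(\log n)$ suffices.*

The constant arises as follows. With $n^\alpha$ inputs, graph-dependent weights can cancel the hubs of degree above $(1-\alpha)\Delta$. This leaves a spectrum of width $W\approx(1-\alpha)t\Delta$. Each layer then gains a factor $\exp(4\sqrt{\gamma/W})$ in squared amplitude, and the total gain required is $n^{1-\alpha}$. The proof is in Appendix B.

## 6 Conclusions

Under the cosine loss, training a linear iteration on one Bethe Hessian from a Gaussian input cannot improve on Chebyshev acceleration, even in the leading constant. Mixing $D$ and $A$ across two channels improves the depth by a factor of order at least $\sqrt{\log n/\log\log n}$.

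The results are asymptotic, and this factor is modest at practical sizes. The lower bounds concern linear outputs and an operator that varies neither with the layer nor with $n$. They do not cover sign rounding, nonlinear activations or preconditioning by inverse degrees. We do not know whether they extend to width-one networks that use a different $t$ in each layer.

## References

- A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. FOCS, 2023.
- A. R. Baranwal. The value of depth in message passing on sparse graphs: a Kesten–Stigum dichotomy. arXiv:2607.16676, 2026.
- C. Bordenave, M. Lelarge and L. Massoulié. Nonbacktracking spectrum of random graphs: community detection and nonregular Ramanujan graphs. *Ann. Probab.*, 2018.
- C.-F. Chen, J. Garza-Vargas, J. Tropp and R. van Handel. A new approach to strong convergence. arXiv:2405.16026, 2024.
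- Z. Chen, L. Li and J. Bruna. Supervised community detection with line graph neural networks. ICLR, 2019.
- L. Dall'Amico, R. Couillet and N. Tremblay. A unified framework for spectral clustering in sparse graphs. *JMLR*, 2021.
- D. Dong and T. McKenzie. The Bethe-Hessian down to the percolation threshold. arXiv:2608.16672, 2026a.
- D. Dong and T. McKenzie. Bethe Hessian recovery through the Kesten–Stigum regime. arXiv:2610.41802, 2026b.
- V. Kanade, E. Mossel and T. Schramm. Global and local information in clustering labeled block models. *IEEE Trans. Inf. Theory*, 2016.
- F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborová and P. Zhang. Spectral redemption in clustering sparse networks. *PNAS*, 2013.
- J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 1992.
- A. Saade, F. Krzakala and L. Zdeborová. Spectral clustering of graphs with the Bethe Hessian. NeurIPS, 2014.
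- M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
- L. Stephan and Y. Zhu. Sparse random hypergraphs: non-backtracking spectra and community detection. *Inf. Inference*, 2024.
- L. Stephan and Y. Zhu. Community detection with the Bethe-Hessian. COLT, 2025.

## A Proof of Theorem 4.1

Replacing $H$ by $-H$ if necessary, we may assume $H=tD\mp A$ with $t\ge0$. On a tree, the two signs are conjugate under a diagonal sign matrix. Our estimates are unaffected by this conjugation, so we write the minus sign.

### A.1 Preliminaries

Suppose $t>0$. The form $\langle x,Hx\rangle$ is a sum over edges of terms

$$t(x_u^2+x_v^2)-2x_ux_v\ge(t-1/t)x_u^2.\tag{3}$$

Thus $H\succeq-k/t$ if $G$ has an orientation with out-degrees at most $k$. Such an orientation exists unless some subgraph has minimum degree above $k$. For large even $k$, the probability of such a subgraph is at most

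$$\sum_{k<s\le n}\Big[\frac{en}s\Big(\frac{2eds}{kn}\Big)^{k/2}\Big]^s\le\frac{e^{-k^2}}n.\tag{4}$$

Fix such a $k$. Put $\Lambda=k/t$ and $\mathcal S=[-\Lambda,\infty)$ if $t>0$, and $\mathcal S=\mathbb R$ if $t=0$. For $t>0$, (3) also shows that the principal submatrix $H_B$ on a connected set $B$ with at most one cycle satisfies $H_B\succeq\min(0,t-1/t)$.

We use standard neighborhood estimates (see Bordenave et al., 2018). Let $\ell=\lfloor c'\log n\rfloor$ with $c'$ small. With probability $1-n^{-\Omega(1)}$, all degrees are at most $2\Delta$, and every ball of radius $\ell+2$ has at most one cycle and at most $(3d)^\ell\le n^{1/100}$ vertices. We call $G$ *good* if this holds and the orientation above exists. In a good graph, the spectrum of $H$ lies in $\mathcal S$.

A given ball of radius $\ell+2$ can also be coupled, with error $O(n^{-1/2})$, to the labeled Poisson tree. Given that tree, $\mathbb E\,\sigma_o\sigma_u=\lambda^{|u|}$.

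### A.2 Tree components

For a vector of polynomials $p=(p_0,\dots,p_b)$, write

$$e=p_0(H)\deg+\sum_{j=1}^bp_j(H)w_j.\tag{5}$$

**Lemma A.1.** *Fix $\varepsilon>0$. Whp the following holds for every tree $\tau$ on $N\le(1-\alpha-\varepsilon)\Delta$ vertices, every unit eigenvector $\psi$ of $H_\tau$ with eigenvalue $\mu$, and every $p$:*

$$\|e\|^2\ge n^{1-N/\Delta-\varepsilon}\Big(p_0(\mu)^2\langle\psi,\deg\rangle^2+\sum_{j\ge1}p_j(\mu)^2\Big).$$

*Proof.* Let $m$ be the number of components of $G$ isomorphic to $\tau$. Then

$$\mathbb Em\ge nC^{-N}/N!\ge n^{1-N/\Delta-o(1)},\qquad \operatorname{Var}m\le\mathbb Em+O(N^2/n)(\mathbb Em)^2.$$

There are at most $4^\Delta=n^{o(1)}$ trees. By Chebyshev's inequality, whp $m\ge n^{1-N/\Delta-\varepsilon/4}$ for all of them.

Form a matrix with one row for each copy of $\tau$, containing a $1$ and the $bN$ Gaussian entries on that copy. Since $m\ge n^{\varepsilon/2}bN$, its least singular value is at least $\sqrt m/2$, except with probability $e^{-\Omega(m)}$. Projecting $e$ onto the $m$ orthonormal copies of $\psi$ gives the claim. ∎

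For a finite rooted tree, define rational functions of $z$ by

$$X_\tau=\sum_{c}Y(X_{\tau_c}),\qquad Y(x)=t+\frac1{z-t-x},$$

where $\tau_c$ ranges over the subtrees at the children of the root. Merging the roots of two trees adds their values of $X$. Schur complementation gives $(H_\tau-z)^{-1}_{oo}=1/(X_\tau-z)$, and hence

$$\operatorname{dist}(z,\operatorname{spec}H_\tau)\le|X_\tau(z)-z|.\tag{6}$$

A leaf contributes $y_0(z)=t+1/(z-t)$ to its parent.

**Lemma A.2.** *For every large real $j$ there is an interval $I_j\subset[j,j+3y_0(j)]$ of length at least $j^{-19}$ with the following property. For $z\in I_j$ and $0<\xi<1/2$, some tree with at most*

$$j/y_0(j)+O\big(j^{1/2}\log(1/\xi)\big)$$

*vertices carries a vector $\phi$ such that $\|(H_\tau-z)\phi\|\le\xi$, $\|\phi\|=O(1)$ and $\langle\phi,\deg\rangle\ge1$.*

*Proof.* All estimates are uniform in $z=j+O(1)$ as $j\to\infty$.

*Coarse tuning.* A child carrying $i$ leaves contributes $\Phi(i)=Y(iy_0)$. For $0\le i\le9j^{1/4}$,

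$$\Phi^{(9)}(i)=(1+o(1))\kappa,\qquad\kappa=9!\,y_0(j)^9j^{-10}\ge j^{-19}.$$

For each integer $0\le a\le\lceil2.1\log_2j\rceil$, write $2^a=h_1\cdots h_9$ with integers $h_i\le j^{1/4}$. The corresponding mixed difference is

$$\sum_{S\subset[9]}(-1)^{9-|S|}\,\Phi\Big(\sum_{i\in S}h_i\Big)=(1+o(1))\kappa2^a.$$

Replacing the 256 children indexed by even sets with those indexed by odd sets therefore raises $X$ by this amount.

Give a root two such switches for each $a$. Each increment is at most $2\kappa$ plus the sum of the preceding ones. So the attainable values of $X$ start at some $x_0(z)=O(\log j)$, have gaps at most $2\kappa$, and reach beyond $x_0+\kappa j^{2.1}$. We call these trees *tuners*. Each has $O(j^{1/4}\log j)$ vertices.

*Refinement.* Let $x_1(z)=O(\log j)$ be the positive solution of $x_1=x_0+Y(x_1)$, obtained by contraction. Put $J=[x_1,x_1+\kappa j^{2.1}]$. Since $Y'=(1+o(1))j^{-2}$, the interval $Y(J)$ is longer than $2\kappa$. Every $x\in J$ is thus a tuner value plus $Y(x')$ for some $x'\in J$.

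Repeat with $x'$, attaching each new tuner as a child of the previous one. Stopping introduces an error $O(1)$, which contracts by $O(j^{-2})$ at each level. Hence $O(\log(1/\xi))$ tuners approximate any $x\in J$ to within $\xi$.

*The hub.* Attach $m=\lceil(j-x_1(j))/y_0(j)\rceil$ leaves to the top root, and set $\Psi(z)=z-my_0(z)-x_1(z)$. Then $-y_0(j)<\Psi(j)\le0$ and $1/2\le\Psi'\le3$. The interval $I_j=\Psi^{-1}([0,\kappa j^{2.1}])$ has the required position and length. For $z\in I_j$ we have $z-my_0(z)\in J$, so we can arrange $|X_\tau(z)-z|\le\xi$.

Finally, set $\phi_o=1$ and $\phi_c=\phi_v/(X_{\tau_c}+t-z)$ for each child $c$ of $v$. Then $(H_\tau-z)\phi$ is supported at the root, where it equals $X_\tau-z$. The entries of $\phi$ shrink by a factor at most $2/j$ per level. Since $m\le j^2+1$, this gives $\|\phi\|=O(1)$ and $\langle\phi,\deg\rangle=(1+o(1))m$. ∎

We now combine the two lemmas. Take $j=O(\Delta)$, $\xi=\Delta^{-40}$ and $\deg p\le\Delta^2$. Suppose the trees for $I_j$ have at most $N\le(1-\alpha-\varepsilon)\Delta$ vertices.

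The part of $\phi$ on eigenvalues farther than $\Delta^{-30}$ from $z$ has norm at most $\Delta^{-10}$. So some eigenvalue within $\Delta^{-30}$ of $z$ has a unit eigenvector with $\langle\psi,\deg\rangle^2=\Omega(1/\Delta)$. Lemma A.1 therefore bounds $p$ on a $2\Delta^{-30}$-net of $I_j$. Markov's inequality $\|f'\|_I\le2(\deg f)^2\|f\|_I/|I|$ extends the bound to the whole interval:

$$|p(x)|^2\le n^{-1+N/\Delta+2\varepsilon}\|e\|^2\qquad(x\in I_j).\tag{7}$$

Here $|p|$ is the Euclidean norm. Inequalities for scalar polynomials are applied to all unit linear functionals of $p$.

### A.3 Narrow bands act like an interval

**Lemma A.3.** *Fix $a\in\mathbb R$, $C_0>0$, $\eta\in(0,1)$ and an integer $R\ge\max(a,1)$. For integers $R<j\le W$, let $I_j\subset[j,j+C_0]$ be intervals of length at least $j^{-C_0}$. Suppose a polynomial $f$ of degree at most $K$ satisfies $|f|\le1$ on $(a,R)\cup\bigcup_jI_j$. If the integer $W$ is large, then for all $\zeta\in\mathbb C$,*

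$$\log|f(\zeta)|\le\frac K{\sqrt W}\Big(2(1+\eta)\operatorname{Re}\sqrt{a-\zeta}+CR^{-1/4}\Big)+\frac{CK(1+|\zeta|)}W,$$

*where $C$ depends only on $a$ and $C_0$.*

*Proof.* On $[0,1]$, consider the probability density

$$\frac{1-\eta}{\pi\sqrt{x(1-x)}}+\frac{2\eta}\pi\sqrt{\frac{1-x}x}.$$

Its Cauchy transform is $(1-\eta)/\sqrt{u(u-1)}+2\eta\big(1-\sqrt{1-1/u}\big)$. Let $\omega$ be its affine image on $[a,W]$, and put $U(\zeta)=\int\log|\zeta-x|\,d\omega(x)$. Integrating the transform gives

$$U(x)-U(a)=2\eta\,\frac{x-a}{W-a}\quad(a\le x\le W),$$

$$U(\zeta)-U(a)=\frac{2(1+\eta)\operatorname{Re}\sqrt{a-\zeta}}{\sqrt W}+O\Big(\frac{1+|\zeta|}W\Big).$$

For each $j>R$, spread the mass $\omega_j=\omega([j-1,j])$ uniformly over $I_j$. Call the resulting measure $\tilde\omega$ and its potential $\tilde U$. We have

$$\omega_j\le C\big(W\min(j,W-j+1)\big)^{-1/2}.$$

Moving cell $j$ changes the potential at $\zeta$ by $O(\omega_j\log j)$ if $|\zeta-j|\le2C_0+2$, and by $O(\omega_j/|\zeta-j|)$ otherwise. By Hölder's inequality with exponents $4$ and $4/3$,

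$$\sum_{j>R}\frac{j^{-1/2}}{1+|\zeta-j|}=O(R^{-1/4}).$$

Thus $|\tilde U-U|\le\mathcal E:=CR^{-1/4}W^{-1/2}+C/W$ when $\operatorname{Re}\zeta\le W/2$. Everywhere else, $|\tilde U-U|=O(W^{-1/2}\log W)$.

For real $x\ge W/2$ we have $U(x)-U(a)\ge\eta/2$, which absorbs the larger error. Hence $\tilde U\ge U(a)-\mathcal E$ on the support of $\tilde\omega$. The function $\log|f|-K\tilde U$ is subharmonic off this support and bounded above near infinity. The maximum principle gives $\log|f|\le K(\tilde U-U(a)+\mathcal E)$, which is the claim. ∎

### A.4 The degree input

Let $H_\ell$ be the principal submatrix of $H$ on depths at most $\ell$ of the Poisson tree, and define

$$s_\ell(z)=\mathbb E\sum_u\lambda^{|u|}(H_\ell-z)^{-1}_{ou}.$$

**Lemma A.4.** *For $u\in\{\deg,\sigma\}$ and $\operatorname{dist}(z,\mathcal S)\ge6d$, there are random variables $T_u(z)$ of variance at most $n^{-1/2}$ such that on good graphs, uniformly in $z$,*

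$$\big|n^{-1}\sigma^\top(H-z)^{-1}u-T_u(z)\big|\le n^{-\Omega(1)}.$$

*Moreover, $\mathbb ET_{\deg}(z)=0$ and $\mathbb ET_\sigma(z)=s_\ell(z)+o(1)$.*

*Proof.* Let $x=(H-z)^{-1}u$. For the ball $B$ of radius $\ell$ about $v$, put $\tilde x_v=((H_B-z)^{-1}u|_B)_v$. Set $\tilde x_v=0$ instead if the ball of radius $\ell+2$ violates the size or cycle condition. Define $T_u=n^{-1}\sum_v\sigma_v\tilde x_v$.

By repeated Schur complementation, a resolvent entry is a sum over self-avoiding paths of products of diagonal resolvent entries of principal submatrices. Each factor has modulus at most $1/(6d)$. In a good ball, at most two such paths join any two vertices. The resolvent identity therefore gives

$$|x_v-\tilde x_v|\le4(6d)^{-\ell}\sum_{\operatorname{dist}(v,v')=\ell+1}|x_{v'}|.$$

Summing over $v$ yields $\|x-\tilde x\|_1\le4\cdot2^{-\ell}\|x\|_1\le n^{1-\Omega(1)}$.

Each $\tilde x_v$ is $O((3d)^\ell)$, and an edge affects only vertices within distance $\ell+2$ of it. The size of that neighborhood has second moment $O((2d)^{2\ell})$. The Efron–Stein inequality gives $\operatorname{Var}T_u=O((3d)^{4\ell}/n)$.

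Exchanging the two communities shows that $\mathbb ET_{\deg}=0$. The last assertion follows from the tree coupling, since the sum defining $s_\ell$ is dominated by the integrable variable $\sum_u(6d)^{-|u|}$. ∎

### A.5 Completing the proof

Since $H\mathbf 1$ is a multiple of $\deg$, every output has the form $\theta\mathbf 1+e$ with $e$ as in (5). Whp there are $\Theta(n)$ isolated vertices. On them, the singular value argument of Lemma A.1 shows that $\theta^2n=O(\|\theta\mathbf 1+e\|^2)$. As $\langle\mathbf 1,\sigma\rangle=0$, it suffices to treat $e$, normalized so that $\|e\|=1$.

Let $\Gamma=\{z:\operatorname{dist}(z,\mathcal S)=6d\}$. By Lemma A.4, there is $c_0>0$ such that whp

$$\int_\Gamma \exp(-|z|)\,\big|\sigma^\top(H-z)^{-1}\deg\big|\,|dz|\le n^{1-c_0}.\tag{8}$$

Fix $\varepsilon<\min(c_0,1-\alpha)/10$ and use only trees with at most $\varepsilon\Delta$ vertices. By (7), $|p|\le n^{-1/2+2\varepsilon}$ on the corresponding bands.

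If $t>0$, apply Lemma A.3 with $a=R$ a large constant and $W=\Theta(\Delta)$. If $t=0$, the bound holds on $\pm I_{\sqrt k}$ for large integers $k\le W=\Theta(\Delta)$, and the squares of these bands lie in $[k,k+7]$. In that case, write $p(x)=p^{\rm even}(x^2)+x\,p^{\rm odd}(x^2)$ and apply the lemma to both parts. In either case,

$$|p(z)|\le C(1+|z|)\,n^{-1/2+2\varepsilon}\exp\Big(\frac{CK}{\sqrt\Delta}+\frac{CK|z|^2}\Delta\Big)\quad\text{if }\operatorname{dist}(z,\mathcal S)\le6d.$$

Let $\chi(z)=\exp(-(z/M)^6)$ for a constant $M$. If $K\le cL_n$, then $(K/\Delta)^{3/2}=o(\log n)$. So for small $c$, independent of $M$, we have in the same region

$$|p(z)\chi(z)|\le n^{-1/2+3\varepsilon}\exp(-|z|).$$

Cauchy's formula and (8) give $\langle(p_0\chi)(H)\deg,\sigma\rangle=o(\sqrt n)$.

The vectors $(p_j\chi)(H)\sigma$ lie in a subspace of dimension at most $K+1$ that does not depend on the $w_j$. Projecting the $w_j$ onto it and applying Cauchy–Schwarz gives, uniformly in $p$,

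$$\Big|\sum_{j\ge1}\langle w_j,(p_j\chi)(H)\sigma\rangle\Big|\le O_{\mathbb P}\big(\sqrt{b(K+1)}\big)\,\sqrt n\,\sup_{\mathcal S}|p\chi|.\tag{9}$$

This is also $o(\sqrt n)$ whp. Finally, $\|(I-\chi(H))\sigma\|\le\|H\sigma\|/M=O_{\mathbb P}(\sqrt n/M)$. Letting $n\to\infty$ and then $M\to\infty$ proves the theorem. ∎

## B Proof of Theorem 5.1

From now on $0<t<1$ and $\lambda>0$. Let $\nu_n$ be the spectral measure of $H$ at the unit vector $\sigma/\sqrt n$.

### B.1 Location of the signal

**Lemma B.1.** *The function $\rho$ exists and is continuous and strictly increasing, with $\rho(-\infty)=0$ and $\rho(E_0)=\min(dt,1/t)$. The measures $\nu_n$ converge weakly in probability to a deterministic measure $\nu$, and*
$$\min(E_0,\inf\operatorname{supp}\nu)=E_0-\gamma.$$

*Proof.* Since $t-E\ge1/t$, the recursion (2) is monotone and preserves $[0,t]$. Its smallest solution is the increasing limit obtained by setting $g=0$ beyond depth $\ell$.

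*Growth rate.* Let $J_k$ be the $k\times k$ tridiagonal matrix with off-diagonal entries $-1$ and diagonal entries $2t-E+X_i$, where the $X_i$ are independent copies of $X_o$. Set $a_k=\mathbb E[1/\det J_k]$. By the same recursion, the first and last diagonal entries of $J_k^{-1}$ lie in $(0,t]$. Splitting the determinant gives

$$a_ka_l\le a_{k+l}\le a_ka_l/(1-t^2).$$

Apply the Mecke formula for Poisson processes along a path from the root. Changing the boundary condition at its end costs a factor at most $(1-t^2)^{-1}$, so

$$d^ka_{k+1}\le\beta_k\le d^ka_{k+1}/(1-t^2).$$

Hence $\rho=d\lim a_k^{1/k}$ exists, $k^{-1}\log a_k$ converges uniformly in $E$, and $\beta_k\asymp\rho^k$.

The off-diagonal entries of $H$ are nonpositive. So the heat kernels of its principal submatrices are nonnegative and increase with the domain. Consequently $a_k(E)=\mathbb E(J_k^{-1})_{1k}$ is the Laplace transform of a nonnegative function. It is log-convex and increasing, and it is continuous up to $E_0$ by monotone convergence. The function $\rho$ is therefore continuous, log-convex and nondecreasing. Since $0<\rho(E)\le d/(t-E)$, it is strictly increasing and vanishes at $-\infty$.

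*Value at $E_0$.* Put $y_v=t-g_v$. Then (2) reads

$$y_v=tg_v\Big(E_0-E+\sum_cy_c\Big).\tag{10}$$

For $E<E_0$, the $y_v$ are bounded below by a positive constant. Iterating (10) shows that $t^k\beta_k=O(1)$. Together with $g\le t$ and continuity, this gives $\rho(E_0)\le\min(dt,1/t)$.

At $E=E_0$, iterating (10) and using the Mecke formula gives $\mathbb Ey_o\le C(td)^ka_k$. If $\mathbb Ey_o>0$, it follows that $\rho(E_0)\ge1/t$. Otherwise $g\equiv t$ and $\rho(E_0)=dt$.

*The measure $\nu$.* For $E<E_0$, monotonicity of heat kernels gives

$$s_\ell(E)\uparrow s(E)=\int_0^\infty \exp(rE)Z(r)\,dr$$

for some function $Z\ge0$. The limiting resolvent entry from $o$ to $u$ is $(1-tg_o)^{-1}\prod_{v\in[o,u]}g_v$. Thus $s(E)\asymp\sum_k\lambda^k\beta_k$, which is finite exactly when $\lambda\rho(E)<1$.

The measures $\nu_n$ have bounded expected second moment and are supported on $\mathcal S$ whp. By Lemma A.4, their Stieltjes transforms converge to $s$ on a half-line. Hence $\nu_n\to\nu$, and uniqueness of Laplace transforms gives $Z(r)=\int\exp(-rx)\,d\nu(x)$ almost everywhere. So for $E<E_0$, the value $s(E)$ is finite if $E<\inf\operatorname{supp}\nu$ and infinite if $E>\inf\operatorname{supp}\nu$. Comparing the two criteria completes the proof. ∎

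### B.2 The lower bound

For the sharp constant, we also need tree eigenvalues all the way down to $E_0$.

**Lemma B.2.** *Let $I\subset(E_0,\infty)$ be compact. Every $z\in I$ is within $\xi<1/2$ of an eigenvalue of a tree with $O_I(\log(1/\xi))$ vertices.*

*Proof.* Fix $z>E_0$. The finite values of $X_\tau(z)$ form an additive monoid $\Sigma$, closed under $Y$ away from its pole. It has a nonzero element $x$. Indeed, we can take $y_0(z)$ if $z\ne t$, and if $z=t$ we can take the value $t$ contributed by a child with one leaf. The values $Y(kx)$ are distinct and tend to $t$ as $k\to\infty$.

The map $Y$ is negative on $(z-t,z-E_0)$. This interval has length $1/t>t$ and a positive right endpoint. It therefore contains a nonnegative integer multiple of an element of $\Sigma$ close to $t$. So $\Sigma$ contains elements of both signs and is not discrete, which makes it dense in $\mathbb R$.

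Let $Q=\max_I|z|+10$. By continuity and compactness, there is a finite family of trees whose values are $1/10$-dense in $[-Q,Q]$ at every $z\in I$. Any target $x$ with $|x|\le Q-2$ is then one of these values plus $Y(x')$, for some $x'\in[z-t-4,z-t-2]$. Within $1/10$ of that interval, $|Y'|<1/3$. Starting from $x=z$, nest $O(\log(1/\xi))$ of these trees as in Lemma A.2, and apply (6). ∎

Let $K=O(L_n)$, $p_0=0$ and $\|e\|=1$. Fix small $\varepsilon,\eta>0$ and a large $R$, and set

$$a=E_0+\varepsilon,\qquad W=\lfloor t(1-\alpha-2\varepsilon)\Delta\rfloor.$$

For $j\le W$, the trees for $I_j$ have at most $j/t+o(\Delta)$ vertices. By (7), and by the same argument with Lemma B.2,

$$|p(x)|^2\le n^{-1+x/(t\Delta)+3\varepsilon}\qquad\text{on }[a,R]\cup\bigcup_{R<j\le W}I_j.$$

Multiply $p$ by $(1-x/(2W))^{\lceil\log n\rceil}$. This removes the term $x/(t\Delta)$ and changes values at bounded $x$ by a factor $n^{o(1)}$. For any constant $M$, Lemma A.3 now gives, uniformly in $x\in[E_0-\gamma-\varepsilon,M]$,

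$$|p(x)|^2\le n^{-1+3\varepsilon+o(1)}\exp\Big(\frac K{\sqrt W}\big(4(1+\eta)\sqrt{\gamma+2\varepsilon}+CR^{-1/4}\big)\Big).$$

Suppose that $K\le(1-\delta)K^*$, or that $\gamma=0$. If $\varepsilon,\eta$ are small enough and $R$ is large enough, the right side is at most $n^{-\alpha-\varepsilon}$.

Apply (9) with $\chi$ the indicator of $[E_0-\gamma-\varepsilon,M]$. It gives $\langle e,\chi(H)\sigma\rangle=o(\sqrt n)$ whp. By Lemma B.1, the mass of $\nu_n$ outside this interval vanishes as $n\to\infty$ and then $M\to\infty$. This proves part 1 and the last assertion of the theorem.

### B.3 The outliers

Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of $H$, with orthonormal eigenvectors $\psi_i$. Put $\pi_u=\sum_{i\le j}\psi_i(u)^2$. If $G'$ differs from $G$ on a set $F$ of pairs, the min–max principle gives

$$\mu_j(G')\le\mu_j(G)+2\sum_{uv\in F}(\pi_u+\pi_v).\tag{11}$$

**Lemma B.3.** *For every $\varepsilon>0$, the number of eigenvalues below $E_0-\varepsilon$ is tight.*

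*Proof.* First let the labels be independent and uniform. Let $\bar\nu_n$ be the expected empirical spectral measure, defined for all integers $n\ge2d$. From $-2D\preceq H\preceq2D$ we get $\int x^{2k}d\bar\nu_n\le(Ck)^{2k}$. Together with (4), this gives, uniformly in $n$,

$$\bar\nu_n(x,\infty)\le C\exp(-cx),\qquad\bar\nu_n(-\infty,-x)\le C\exp(-cx^2).\tag{12}$$

Expand $n^{-1}\mathbb E\operatorname{tr}H^k$ in connected patterns. A pattern with $v$ vertices and $m$ distinct edges has $v-1\le m\le k$, and contributes a constant times $(n-1)\cdots(n-v+1)n^{-m}$. So for a polynomial $f$ of degree at most $q$, we have $\int f\,d\bar\nu_n=h(1/n)$ with $h$ a polynomial of degree at most $q$.

The value $h(0)$ is $\int f\,d\bar\nu_\infty$, where $\bar\nu_\infty$ is the weak limit, whose moments are those of the Poisson tree. By (3), $\int(x-E_0)f^2d\bar\nu_\infty\ge0$ for all polynomials $f$. Exponential tails make polynomials dense in $L^2((1+|x|)\bar\nu_\infty)$. Hence $\bar\nu_\infty$ is supported on $[E_0,\infty)$.

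For $q\ge2d$, the points $1/m$ have mesh at most $1/(16q^4)$ in $[0,1/(4q^2)]$. Markov's inequality on that interval yields

$$|h(1/n)-h(0)|\le\frac{Cq^4}n\sup_{m\ge2d}|h(1/m)|.\tag{13}$$

For $n<4q^2$, the same inequality is immediate.

Take a smooth function $\varphi$ with values in $[0,1]$, compactly supported in $(-\infty,E_0)$ and equal to $1$ on $[-\Lambda,E_0-\varepsilon]$. Parametrize $[-q^{2/3},q^{7/6}]$ affinely by $\cos\vartheta$. The $k$th derivative of $\varphi$ in $\vartheta$ is $O(q^{11k/12})$. Jackson's theorem then gives a polynomial $f_q$ of degree at most $q$ with error $O(q^{-5})$ on this interval.

Outside the interval, $|f_q(x)|\le2(2|x|)^q$. By Cauchy–Schwarz and (12), that region contributes at most $(Cq)^q\exp(-cq^{7/6})$. Therefore

$$\sup_{2d\le n\le\infty}\int|\varphi-f_q|\,d\bar\nu_n=O(q^{-5}).$$

Apply (13) to one initial $f_q$ and to the differences $f_{2q}-f_q$, and sum over powers of two. This gives $\int\varphi\,d\bar\nu_n=O(1/n)$, which proves tightness for independent labels.

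Up to relabeling, the independent model is obtained from the balanced one by flipping $O_{\mathbb P}(\sqrt n)$ uniformly chosen vertices of one community and resampling their edges. For fixed $j$, the error in (11) is $O_{\mathbb P}(\Delta/\sqrt n)$. Tightness therefore transfers to the balanced model. ∎

**Lemma B.4.** *Fix $j$, $\varepsilon>0$ and $Q>0$, and let $Z_j=\min(\mu_j,E_0-\varepsilon)$. Then $|Z_j-\mathbb EZ_j|\le\Delta^{-Q}$ whp.*

*Proof.* Let $G$ be good, and let $\psi$ be a unit eigenvector with eigenvalue $\mu\le E_0-\varepsilon$. For a function $\chi$ supported in a ball of radius $\ell$,

$$\varepsilon\|\chi\psi\|^2\le\langle\chi\psi,(H-\mu)\chi\psi\rangle=\sum_{\text{edges }uv}(\chi_u-\chi_v)^2\psi_u\psi_v.$$

Let $\chi$ equal $1$ up to distance $k$ from a vertex and decrease linearly to $0$ over the next $\lceil\Delta^{3/4}\rceil$ levels. Then the squared mass of $\psi$ in the smaller ball is at most $\varepsilon^{-1}\Delta^{-1/2}$ times that in the larger one. We can repeat this any fixed number of times. Thus $\|\psi\|_\infty$ is smaller than any fixed power of $1/\Delta$.

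The one-sided Efron–Stein inequality and (11) give

$$\operatorname{Var}Z_j\le C\,\mathbb E\Big[(d+\max\deg)\sum_u\pi_u^2\,;\ \mu_j<E_0-\varepsilon\Big].$$

Here $\sum_u\pi_u^2\le j\max_u\pi_u$, and graphs that are not good contribute $n^{-\Omega(1)}$. The variance is therefore smaller than any fixed power of $1/\Delta$. ∎

### B.4 The upper bound

Let $\gamma>0$ and take $\varepsilon>0$ small. By Lemmas B.3 and B.4, there is a constant $J$ such that $\mu_{J+1}\ge E_0-2\varepsilon$ whp. So $\nu$ has finite support below $E_0-2\varepsilon$. In particular, it has an atom of some mass $\nu_*>0$ at $E_0-\gamma$.

We can therefore choose a deterministic index $j=j(n)\le J$ such that, with probability at least $1/(2J)$,

$$\mu_j=E_0-\gamma+o(1),\qquad\langle\psi_j,\sigma\rangle^2\ge\frac{n\nu_*}{2J}.\tag{14}$$

*The filter.* Put $m_i=\mathbb EZ_i$ for $i\le J$. Choose $k\in\{0,3,\dots,3J\}$ such that no distance $|m_i-m_j|$ lies in $(\Delta^{-k-3},\Delta^{-k}]$. Call $i$ *near* if its distance is at most $\Delta^{-k-3}$, and *far* otherwise.

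Let $W=(1-\alpha+\varepsilon)t\Delta$. Let $T$ be the Chebyshev polynomial of degree $\lfloor(1+\delta/2)K^*\rfloor$ for the interval $[E_0-2\varepsilon,W]$, with maximum $1$ there. Define

$$p(x)=T(x)\prod_{i\text{ far}}(x-m_i)^{\lceil\eta\Delta\rceil}.$$

This polynomial is deterministic and real-rooted, and has degree at most $(1+\delta)K^*$.

For small $\varepsilon$, the definition of $K^*$ gives $T(\mu_j)^2\ge n^{1-\alpha+3\delta'}$ for some $\delta'>0$. Now choose $\eta$ small, and then choose $Q$ in Lemma B.4 large. Since $\Delta^{\eta\Delta}=n^{\eta+o(1)}$, the following hold whp:

- At the signal, $p(\mu_j)^2\ge n^{1-\alpha+2\delta'}$.
- On $[E_0-2\varepsilon,W]$, we have $p^2\le n^{\delta'}$.
- For far $i$ with $\mu_i<E_0-2\varepsilon$, we have $|p(\mu_i)|\le n^{O(1)}\Delta^{-Q\eta\Delta}\le1$.
- For near $i$, we have $p(\mu_i)/p(\mu_j)\to1$, since $|p'/p|=O(\Delta^{k+2})$ between these points.

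*The input.* The orientation in Appendix A.1 gives $\|A\|=O(\sqrt\Delta)$. Also, $\mathbb P(\deg_v\ge x\Delta)\le n^{-x+o(1)}$ for fixed $x>0$. By Weyl's inequality, whp at most $n^{\alpha-\varepsilon/4}$ eigenvalues exceed $W$. When $\alpha=0$ there are none.

Given $G$, the rows $\xi_i=(\langle w_l,\psi_i\rangle)_{l\le b}$ are independent standard Gaussian vectors. Project $\xi_j$ orthogonally to all rows with $\mu_i>W$, and let $v$ be the normalized projection. Set $w=\sum_lv_lw_l$. If $\alpha=0$, this is just $\pm w_1$.

The coordinates of $w$ at eigenvalues above $W$ vanish. Its squared $j$th coordinate is chi-squared with at least $b/2$ degrees of freedom. Its remaining coordinates are independent standard Gaussians. The four estimates above give

$$\frac{p(H)w}{p(\mu_j)}=\sum_{i\text{ near}}\langle w,\psi_i\rangle\psi_i+r,\qquad\|r\|=o_{\mathbb P}(\sqrt b).$$

With probability bounded away from zero, (14) holds, the $j$th coordinate is at least $\sqrt b/2$, and all other near coordinates are at most a small constant. On this event the score is at least $\nu_*/(4J)-o_{\mathbb P}(1)$. This proves part 2. ∎

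## C Background: the non-backtracking recursion

We derive Proposition 4.2 from two published results. Let $B$ be the non-backtracking matrix of $G$, and assume $\lambda>0$ and $d\lambda^2>1$.

1. Whp, $B$ has simple eigenvalues $z_1=d+o(1)$ and $z_2=d\lambda+o(1)$, and all others have modulus at most $\sqrt d+o(1)$. For $\ell=\lfloor c'\log n\rfloor$ with $c'$ small, the third singular value of $B^\ell$ is at most $(\log n)^Cd^{\ell/2}$ (Bordenave et al., 2018, Theorem 4 and the norm bound in its proof).
2. A unit vector $y$ spanning $\ker BH(z_2)$ satisfies $\langle y,\sigma\rangle^2/n\to1-1/(d\lambda^2)$ in probability (Stephan and Zhu, 2024, specialized to graphs).

Fix $\sqrt d<r'<r<d\lambda$. Write $B^\ell=F+N$, where $F$ has rank two and $\|N\|\le(\log n)^Cd^{\ell/2}$. On good graphs, $\|B^k\|\le n^{O(1)}$ for $k\le\ell$. On $|\zeta|\ge r'^\ell$, the function

$$\frac{\det(I-(\zeta-N)^{-1}F)}{(1-z_1^\ell/\zeta)(1-z_2^\ell/\zeta)}$$

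is analytic, zero-free, at most $n^{O(1)}$ in modulus, and equal to $1$ at infinity. By Harnack's inequality, its modulus is at least $n^{-O(1)}$ on $|\zeta|=r^\ell$. The Woodbury formula then bounds $(\zeta-B^\ell)^{-1}$ polynomially on that circle. Factoring $z^\ell-B^\ell$ gives $\|(z-B)^{-1}\|\le n^{O(1)}$ for $|z|=r$.

Let $N_k$ count non-backtracking walks of length $k$ between vertices. Then $N_{k+1}=PB^kP'$ for incidence matrices $P,P'$, and $\sum_kz^{-k}N_k=(z^2-1)BH(z)^{-1}$. Moreover,

$$N_1=A,\qquad N_2=A^2-D,\qquad N_{k+2}=AN_{k+1}-(D-I)N_k\quad(k\ge1).$$

Two layers produce $(N_2w_1,N_1w_1)$. Layers of the form (1) then produce $Pf(B)P'w_1$ in the second channel, for any monic real-rooted polynomial $f$. By the residue theorem,

$$Pf(B)P'=f(z_1)R_1+f(z_2)R_2+O\Big(n^{O(1)}\max_{|z|=r}|f|\Big),\qquad R_2=\frac{(z_2^2-1)\,yy^\top}{2z_2-y^\top Ay}.$$

Here $\|R_2\|\ge1/n$, and taking $f(z)=z-z_2$ shows that $\|R_1\|\le n^{O(1)}$.

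Choose $f(z)=z^K(z-d)^{\lceil\varepsilon K\rceil}$ with $\varepsilon$ small. Since $z_1-d=o(1)$ and $r<d\lambda$, both $|f(z_1)|$ and $\max_{|z|=r}|f|$ are at most $\exp(-cK)|f(z_2)|$. For $K=\lceil C\log n\rceil$ with $C$ large, the normalized output is therefore $\pm y+o_{\mathbb P}(1)$. ∎
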